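# The Shadow of an Explosive Episode: Limits of Estimation in Time-Varying Multivariate GARCH and VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation theory for time-varying causal processes assumes stability at every date. We determine what is lost without this assumption in a multivariate GARCH(1,1) model with strictly positive $C^p$ volatility coefficients, a nonsingular ARCH matrix and a stationary start. Let $\gamma(\tau)$ be the Lyapunov exponent of the model frozen at $\tau$. With Gaussian innovations, the intercept at $\tau$ can be estimated consistently if and only if the integral of $\gamma$ sets new record lows in every neighbourhood of $\tau$. A short explosive episode can therefore rule out estimation at all later dates, although the model is stable there. Where a stretch of record lows meets a zero of $\gamma$ of order $k\ge1$, the minimax rate is exactly $T^{-p/(1+k+\max(k,2p))}$. The upper bounds need only innovations with four moments and a bounded density. In a Gaussian VAR(1), the innovation covariance is lost as well, for as long as the integrated log spectral radius exceeds its running minimum.

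## 1 Introduction

Gao, Peng, Wu and Yan (2022) develop pointwise and simultaneous inference for a class of time-varying multivariate processes that includes VARMA and GARCH models. Their Assumption 1.3, and its counterparts in their Propositions 2.3 and 2.4, require the model frozen at each date to be stable. Conditions of this kind also underlie Dahlhaus and Subba Rao (2006), Kristensen and Lee (2019), Bardet, Doukhan and Wintenberger (2020), and Karmakar, Richter and Wu (2022). A long financial sample may well contain an explosive period, so it is natural to ask how far the condition can be weakened.

For the univariate GARCH(1,1) model with constant coefficients, the lag coefficients remain estimable in the explosive case, while the quasi-likelihood estimator of the intercept is inconsistent (Jensen and Rahbek, 2004; Francq and Zakoïan, 2012). These are the closest results to ours. Richter, Wang and Wu (2018) study temporary parameter changes within the strictly stationary region, and Andrews and Li (2024) allow a time-varying autoregression to reach a unit root. From this work one might expect the intercept to be lost precisely at the explosive dates. We show that this is not so.

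Our main model is the first-order case of Example 2 of Gao et al. (2022), which is the specification in their application:
$$
x_t=\operatorname{diag}(h_t)^{1/2}\eta_t,\qquad \eta_t=\Omega^{1/2}(\tau_t)\varepsilon_t,\qquad h_t=c(\tau_t)+C(\tau_t)y_{t-1}+D(\tau_t)h_{t-1}. \tag{1.1}
$$
Here $x_t\in\mathbb R^m$, $y_t=x_t\odot x_t$ and $\tau_t=\max(t,0)/T$, and we observe $x_1,\dots,x_T$. We also consider the VAR(1) case of their Example 1:
$$
x_t=a(\tau_t)+B(\tau_t)x_{t-1}+\Sigma^{1/2}(\tau_t)\varepsilon_t. \tag{1.2}
$$

Under the positivity and smoothness conditions of Section 2, and with Gaussian innovations for all impossibility statements, we make three contributions.

1. We find exactly the dates at which $c(\tau)$ can be estimated consistently. The criterion depends on the whole earlier path of the Lyapunov exponent.
2. We find the minimax rate for $c(\tau)$, without logarithmic gaps, where the model reaches the stability boundary with contact of order $k$. The exponent changes form at $k=2p$. One estimator attains it for every $k$.
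3. We show that the two models react differently. The correlation curve in (1.1) keeps the usual nonparametric rate. In (1.2) it cannot be estimated consistently during an episode, or for a period afterwards.

Section 2 states the results, and Section 3 concludes. Appendix A proves the main results from the lemmas of Appendix B.

We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|_2$ for the $L^2$ norm and $\rho(\cdot)$ for the spectral radius. The Frobenius product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|_F$. Further, $\mathbf 1$ is the vector of ones, $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, and TV is total variation distance. Inequalities between vectors or matrices are entrywise. The generic constant $M$, and the constants in $\lesssim$, $\asymp$ and $O_P$, never depend on $T$ or on the intercept curve $c$.

## 2 Estimation and Asymptotics

### 2.1 Approximation by a Reflected Path

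Fix an integer $p\ge1$ and a constant $K>1$. Let $\mathcal C$ be the class of $C^p$ curves $\theta=(c,C,D,\Omega)$ on $[0,1]$ such that, at every date:

- $|\theta^{(p)}|<K$, and all entries of $c,C,D$ lie in $(1/K,K)$;
- $|\det C|>1/K$;
- $\Omega$ is a correlation matrix whose eigenvalues exceed $1/K$.

Put $\zeta_t=\eta_t\odot\eta_t$ and $A_t=C(\tau_t)\operatorname{diag}(\zeta_{t-1})+D(\tau_t)$, so that $h_t=c(\tau_t)+A_th_{t-1}$. Let $\widetilde A_t(\tau)$ be the same matrix with all coefficients frozen at $\tau$. The Lyapunov exponent is
$$
\gamma(\tau)=\lim_{\ell\to\infty}\ell^{-1}E\log\big(\mathbf 1^\top\widetilde A_\ell(\tau)\cdots\widetilde A_1(\tau)\mathbf 1\big).
$$

**Assumption 1.** The $\varepsilon_t$ are i.i.d. with mean zero, identity covariance, a bounded density and $E|\varepsilon_t|^4\le K$.

**Assumption 2.** $\theta\in\mathcal C$ and $\gamma(0)<0$. For $t\le0$, the process is the stationary solution with parameter $\theta(0)$.

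The initial condition is that of Gao et al. (2022), who take $p=3$. Nonsingularity of $C$ identifies $D$. After date zero we assume no stability at all, not even $\rho(D)<1$.

Define
$$
\Gamma(\tau)=\int_0^\tau\gamma,\qquad L(\tau)=-\min_{\sigma\le\tau}\Gamma(\sigma),\qquad \Lambda=\Gamma+L,\qquad \mathcal S=\operatorname{supp}(dL).
$$
Thus $\Lambda$ is the Skorokhod reflection of $\Gamma$ at zero. A date belongs to $\mathcal S$ when $\Gamma$ sets new record lows in each of its neighbourhoods. We call $\{\Lambda>0\}$ the *shadow*. Under the conditions of Gao et al. (2022), $\gamma<0$ everywhere and $\mathcal S=[0,1]$.

The random counterparts of these quantities are
$$
H_t=\mathbf 1^\top h_t,\qquad S_t=\log\frac{\mathbf 1^\top A_t\cdots A_1\mathbf 1}{m},\qquad \bar S_t=S_t-T\Gamma(\tau_t),\qquad R_t=\log\Big(H_0+\sum_{u=1}^te^{-S_u}\Big).
$$

**Proposition 2.1.** *Under Assumptions 1–2, $\gamma$ is Lipschitz, and for $0\le s<t\le T$:*

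1. $\big\|\max_{s\le u\le t}|\bar S_u-\bar S_s|\big\|_2\le M\sqrt{t-s}$;
2. $H_t\asymp e^{S_t+R_t}$ *and* $\sum_{s<u\le t}H_u^{-1}\asymp R_t-R_s$;
3. $\max_t|R_t-TL(\tau_t)|+\max_t|\log H_t-T\Lambda(\tau_t)|=O_P(\sqrt T)$.

This proposition takes the place of a stationary approximation. The link between a divergent random recursion and the extremes of a random walk is familiar for constant coefficients; see Hitczenko and Wesołowski (2011). Here $R_t$ will also measure the accumulated information about the intercept.

### 2.2 Estimation

We first need a pilot estimator of the other coefficients. Put $r_T=(\log T/T)^{p/(2p+1)}$.

**Proposition 2.2.** *There are estimators, depending only on the data, $p$ and $K$, such that under Assumptions 1–2*
$$
\sup_{\tau\in[0,1]}\big(|\widehat C-C|+|\widehat D-D|+|\widehat\Omega-\Omega|\big)(\tau)=O_P(r_T).
$$

Let $\Phi=C+D$, $\widehat\Phi=\widehat C+\widehat D$ and $\nu_t=y_t-h_t$. The $\nu_t$ are martingale differences, and
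$$
y_t-\Phi(\tau_t)y_{t-1}=c(\tau_t)+\nu_t-D(\tau_t)\nu_{t-1}. \tag{2.1}
$$
In the spirit of Fryzlewicz, Sapatinas and Subba Rao (2008), we downweight volatile dates. Put
$$
w_t=(1+|y_{t-2}|+\dots+|y_{t-10}|)^{-2}\quad(t\ge11),
$$
and $w_t=0$ for $t\le10$. For a set $J$ of indices, let
$$
W(J)=\sum_{t\in J}w_t,\qquad \bar c(J)=\frac1{W(J)}\sum_{t\in J}w_t\{y_t-\widehat\Phi(\tau_t)y_{t-1}\}.
$$

**A consistent estimator.** Set $\widehat c(\tau)=\bar c(J)$, where $J=\{t:|\tau_t-\tau|\le b\}$ and $b$ is the smallest radius with $W(J)\ge T/\log T$.

**A rate-optimal estimator.** For dyadic $b\le\tau/(4p)$ and $i=1,\dots,p$, let
$$
J_{i,b}=\{t:\ \tau-(2i-1)b<\tau_t\le\tau-(2i-2)b\}.
$$
Call $b$ *admissible* if $W(J_{i,b})\ge b^{-2p}$ for all $i$. Let $J^*_{i,b}$ be the shortest initial segment of $J_{i,b}$ with weight at least $b^{-2p}$, or all of $J_{i,b}$ if there is none. Stopping at a prescribed amount of information is a device of sequential analysis (Lai and Siegmund, 1983).

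Take the smallest admissible $b$. Let $P$ be the polynomial of degree at most $p-1$ whose $w$-weighted mean over $\{\tau_t:t\in J^*_{i,b}\}$ equals $\bar c(J^*_{i,b})$ for each $i$. Set $\check c(\tau)=P(\tau)$.

Either estimator is set to zero if the required window does not exist. Neither uses knowledge of $\gamma$.

### 2.3 Limits of Inference

Let $\mathcal C_\theta$ consist of the curves in $\mathcal C$ that differ from $\theta$ only in the intercept. They share the same $\gamma$ and $\mathcal S$. Write $P_\theta$ for the law of the sample.

**Theorem 2.1.** *Let Assumptions 1–2 hold.*

1. $\sup_{\tau\in\mathcal S}|\widehat c(\tau)-c(\tau)|\to_P0$.
2. *Suppose $\varepsilon_t$ is Gaussian and $\tau\notin\mathcal S$. There is a fixed $\theta'\in\mathcal C_\theta$, with $c'(\tau)>c(\tau)$ in every coordinate, such that $\limsup_T\mathrm{TV}(P_\theta,P_{\theta'})<1$. If $\Lambda(\tau)>0$, it can be chosen so that $\mathrm{TV}(P_\theta,P_{\theta'})\to0$.*

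*Hence, for Gaussian innovations, an estimator of $c(\tau)$ that is consistent at every member of $\mathcal C_\theta$ exists if and only if $\tau\in\mathcal S$.*

Part (2) compares two fixed curves and holds even when $C,D,\Omega$ are known. In the shadow, any confidence band with asymptotic coverage above one half at both curves has a width that does not tend to zero.

The usual rate can fail within $\mathcal S$ too. Call $\tau\in(0,1)$ a *critical date of order $k\ge1$* if $\Lambda=0$ on a left neighbourhood of $\tau$ and
$$
|\gamma(\sigma)|\asymp|\sigma-\tau|^k\qquad\text{for }\sigma\text{ near }\tau .
$$
This covers both the onset of an episode and a tangency to the stability boundary. Put
$$
b_T=T^{-1/(1+k+\max(k,2p))}.
$$

**Theorem 2.2.** *Let Assumptions 1–2 hold, and let $\tau$ be a critical date of order $k$.*

1. *$|\check c(\tau)-c(\tau)|=O_P(b_T^p)$, uniformly over $\mathcal C_\theta$.*
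2. *If $\varepsilon_t$ is Gaussian, then for some $\epsilon>0$,*
$$
\liminf_{T\to\infty}\ \inf_{\widetilde c}\ \sup_{\theta'\in\mathcal C_\theta}P_{\theta'}\big(|\widetilde c-c'(\tau)|\ge\epsilon b_T^p\big)>0,
$$
*where the infimum is over all estimators.*

For $p=3$, the usual pointwise rate $T^{-3/7}$ becomes $T^{-3/8}$ at a transversal onset, and $T^{-1/3}$ at a quadratic tangency.

The two regimes arise as follows. In a window of length $b$ before $\tau$, the drift of $S_t$ produces about $Tb^{k+1}$ dates of low volatility. Balancing the resulting variance against the squared bias $b^{2p}$ gives the exponent $p/(2p+k+1)$, as in regression with a degenerate design (Gaïffas, 2005). However, $S_t$ also fluctuates by $\sqrt{Tb}$. When $k>2p$, such a fluctuation can remove every informative date from that window. One must then extrapolate from a distance $T^{-1/(2k+1)}$.

### 2.4 Examples

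**A short episode.** Multiplying $(C,D)$ by $e^{g(\tau)}$ adds $g(\tau)$ to $\gamma(\tau)$. Hence every $C^p$ function that is negative at zero occurs as $\gamma$, for a suitable $K$.

Take Gaussian innovations, constant $c$, $\Omega=I$ and
$$
C=\epsilon^2(I+\mathbf 1\mathbf 1^\top/m),\qquad D=(1-\epsilon)\mathbf 1\mathbf 1^\top/m .
$$
Then $\sum_{j\ge1}|D^{j-1}C|\le2\epsilon$. For any prescribed moment order and small $\epsilon$, the contraction condition in Proposition 2.4 of Gao et al. (2022) therefore holds. Also $\gamma\ge\log(1-\epsilon)\ge-2\epsilon$.

Now multiply $(C,D)$ by $e^g$, where $0\le g\le1$ is smooth, is supported in $[\epsilon,5\epsilon]$ and has integral $3\epsilon$. Then $\Lambda\ge\epsilon$ on $[5\epsilon,1]$. The coefficients are constant and contractive on this whole interval. Yet, by Theorem 2.1, the intercept cannot be estimated consistently over $\mathcal C_\theta$ at any of its dates.

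**The VAR model.** In (1.2), put $\gamma(\tau)=\log\rho(B(\tau))$ and define $\Lambda$ as before.

**Theorem 2.3.** *Let $\varepsilon_t$ be i.i.d. $N(0,I)$. Let $a,B,\Sigma$ be $C^p$ curves, with $\Sigma$ positive definite and $\rho(B)>0$ throughout. Suppose that $\rho(B(0))<1$ and that the process is stationary for $t\le0$.*

1. *Let $U$ be a compact interval on which $\Lambda>0$. Let $(a',\Sigma')$ be another such pair, equal to $(a,\Sigma)$ outside $U$. For every $\delta>0$ and every sequence of tests, there is a curve $B^*$, independent of $T$ and within $\delta$ of $B$ in $C^p$, with the following property. For testing $(a,B^*,\Sigma)$ against $(a',B^*,\Sigma')$, the sum of the two error probabilities has upper limit at least one.*
2. *Suppose $\Lambda=0$ and $\gamma<0$ near $\tau\in(0,1)$. There is a model (1.2) that is stable at all dates and has the same coefficients near $\tau$, whose solution $x_t^\circ$ satisfies $\max_{|\tau_t-\tau|\le\delta}|x_t-x_t^\circ|=O_P(e^{-\delta T})$ for some $\delta>0$.*

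So when $\Lambda(\tau)>0$, no estimator of $a(\tau)$, of $\Sigma(\tau)$ or of an innovation correlation is consistent throughout a $C^p$ neighbourhood of the model. This is a nonparametric effect. In a scalar explosive autoregression with constant coefficients, least squares recovers both the intercept and the variance; see Nielsen (2005) for the vector case.

## 3 Conclusions

In the models studied here, stability at a date does not guarantee that the coefficients can be estimated there. For the GARCH intercept, the exact condition is $\tau\in\mathcal S$, and critical dates carry slower minimax rates. For the VAR model, the shadow also hides the innovation covariance.

We have treated first-order models with strictly positive GARCH coefficients. Higher orders, zero restrictions on the spillovers and the limit distribution at critical dates are left open.

# Appendix A

## A.1 Technical Tools

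**Positivity.** The variables $A_t,h_t,S_t,R_t$ are $\mathcal F_{t-1}$-measurable. The bounds on the coefficients give
$$
h_{t,i}\asymp H_t\asymp1+|y_{t-1}|+H_{t-1},\qquad A_{t,ij}\asymp1+\zeta_{t-1,j}. \tag{A.1}
$$
Since $\gamma(0)<0$, the series $h_0=\sum_{j\ge0}A_0\cdots A_{1-j}c(0)$ converges almost surely. Thus $|\log H_0|=O_P(1)$.

**Nondegeneracy.** There is $\epsilon>0$ such that, for all $t$, all vectors $v$ and all matrices $\Psi$,
$$
P\big(|v+\Psi\zeta_t|\ge\epsilon(|v|+|\Psi|),\ \ \epsilon\mathbf 1\le\zeta_t\le\mathbf 1/\epsilon\big)\ge\tfrac12. \tag{A.2}
$$
To see this, normalise $|v|+|\Psi|=1$, so that $(v,\Psi,\Omega)$ ranges in a compact set. If (A.2) failed along $\epsilon\to0$, we could pass to a convergent subsequence. At the limit, $v+\Psi\zeta\ne0$ and $\zeta>0$ almost surely, because $\varepsilon_t$ has a density. The probabilities would then tend to one, a contradiction.

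Put $\lambda_t=(1+K^{-2}\min_j\zeta_{t-1,j})^{-1}$. By (A.2), for some constant $\bar\lambda$,
$$
D(\tau_t)\le\lambda_tA_t,\qquad D(\tau_t)h_{t-1}\le\lambda_th_t,\qquad\|\lambda_t\|_2\le\bar\lambda<1. \tag{A.3}
$$

**Weights.** Let $t\ge11$. By (A.1), $w_t^{-1/2}\lesssim H_{t-1}\lesssim H_t$. For $2\le j\le10$, we also have $H_{t-1}\lesssim w_t^{-1/2}+H_{t-j}$ and $|y_{t-j}|\gtrsim H_{t-j}|\varepsilon_{t-j}|^2$. Hence
$$
H_{t-1}\lesssim Z_tw_t^{-1/2},\qquad Z_t=1+\min_{2\le j\le10}|\varepsilon_{t-j}|^{-2}.
$$
The bounded density gives $P(Z_t>z)\lesssim z^{-9/2}$, so $EZ_t^4<\infty$. Moreover, $Z_t$ is independent of $\mathcal F_{t-11}$, and $w_tH_{t-1}\lesssim Z_t^2/H_{t-10}$. Therefore
$$
w_t\gtrsim H_t^{-2},\qquad E[w_tH_{t-1}+w_t^2H_{t-1}^2\mid\mathcal F_{t-11}]\lesssim H_{t-10}^{-1}\lesssim1. \tag{A.4}
$$
Assumption 1 and (A.1) give
$$
E[|\nu_t|^2+|\nu_{t-1}|^2+|y_{t-1}|^2\mid\mathcal F_{t-2}]\lesssim H_{t-1}^2. \tag{A.5}
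$$
Finally, by (2.1), $\bar c(J)$ differs from the weighted mean of $c(\tau_t)$ over $J$ by at most
$$
\frac1{W(J)}\Big\{\Big|\sum_{J}w_t\nu_t\Big|+\Big|\sum_Jw_tD(\tau_t)\nu_{t-1}\Big|+\sup|\widehat\Phi-\Phi|\sum_Jw_t|y_{t-1}|\Big\}. \tag{A.6}
$$
The first two sums have martingale difference terms, since $w_t$ is $\mathcal F_{t-2}$-measurable.

## A.2 Proofs of the Main Results

**Proof of Proposition 2.1.**

(1). We use projective contraction, as is standard for positive random matrices (Hennion, 1997). Let $d(v,v')=\log\max_{i,j}(v_iv_j'/v_jv_i')$ be Hilbert's metric. Birkhoff's (1957) theorem states that a positive matrix whose image of the positive cone has diameter $\Delta$ contracts $d$ by the factor $\tanh(\Delta/4)$. By (A.1), all $A_t$ and $\widetilde A_t(\tau)$ have images of uniformly bounded diameter. They therefore contract by a common factor $q<1$.

If two such matrices satisfy $|\log(A_{ij}/A'_{ij})|\le\epsilon$ for all $i,j$, then for positive probability vectors $v,v'$,
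$$
d(Av,A'v')\le q\,d(v,v')+2\epsilon,\qquad|\log\mathbf 1^\top Av-\log\mathbf 1^\top A'v'|\le d(v,v')+\epsilon. \tag{A.7}
$$

Let $v_0=\mathbf 1/m$ and $v_t=A_tv_{t-1}/\mathbf 1^\top A_tv_{t-1}$. Then $v_t\asymp\mathbf 1$ and $\xi_t:=S_t-S_{t-1}=\log\mathbf 1^\top A_tv_{t-1}$. We have $\|\xi_t\|_2\le M$. By (A.7), replacing $\varepsilon_{t-j}$ with an independent copy changes $\xi_t$ by at most $Mq^j$ in $L^2$.

As in Wu (2005), the differences $E[\xi_t|\mathcal F_{t-j}]-E[\xi_t|\mathcal F_{t-j-1}]$ then have $L^2$ norm at most $Mq^j$. For fixed $j$ they are martingale differences in $t$. Doob's inequality and summation over $j$ give the stated bound with $S_u-ES_u$ in place of $\bar S_u$.

The logarithms of the entries of $A_t$ are Lipschitz in $(C,D,\Omega)$, with constant $M(1+|\varepsilon_{t-1}|)$. By contraction, the frozen recursion for $v_t$ has a stationary version, and its mean increment $E\xi_t$ equals $\gamma(\tau)$. Iterating (A.7) shows that $\gamma$ is Lipschitz and that $|E\xi_t-\gamma(\tau_t)|\le M(T^{-1}+q^t)$. Hence $|E\bar S_u|\le M$, and (1) follows.

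(2). Expand
$$
h_t=A_t\cdots A_1h_0+\sum_{u=1}^tA_t\cdots A_{u+1}c(\tau_u).
$$
We have $h_0\asymp H_0v_0$, $c(\tau_u)\asymp v_u$ and $\mathbf 1^\top A_t\cdots A_{u+1}v_u=e^{S_t-S_u}$. This gives $H_t\asymp e^{S_t+R_t}=1+e^{S_t+R_{t-1}}$. Also $e^{S_t+R_{t-1}}\asymp e^{\xi_t}H_{t-1}\gtrsim1$. Therefore
$$
R_t-R_{t-1}=\log(1+e^{-S_t-R_{t-1}})\asymp H_t^{-1}.
$$

(3). This follows from (1), (2) and
$$
\big|R_t-\max_{0\le u\le t}(-S_u)\big|\le|\log H_0|+\log(T+1). \tag{A.8}
$$
∎

**Proof of Proposition 2.2.** We compare candidates pairwise, following Baraud, Birgé and Sart (2017). We use the function $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ of Catoni (2012). It is odd and satisfies $e^{\phi(x)}\le1+x+x^2/2$.

*Step 1: construction.* Let $n=\lceil Tr_T^{1/p}\rceil$, so that $nr_T^2\asymp\log T$. Consider $s=n,2n,\dots$ with $s+2n\le T$, and put $I_s=(s+n,s+2n]$. The intervals $\{|\tau-\tau_s|\le3n/T\}$ cover $[0,1]$.

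Rounding Taylor coefficients at $\tau_s$, and choosing one curve from each resulting class, gives a set $\mathcal N_s\subset\mathcal C$ with at most $T^M$ elements. Every curve in $\mathcal C$ is within $Mr_T$ of one of them on the interval belonging to $s$.

For $\vartheta\in\mathcal N_s$, run the recursion in (1.1) on the data, starting from $h_s^\vartheta=\mathbf 1$. Let $V_t^\vartheta$ be the implied conditional covariance matrix, and $H_t^\vartheta$ its trace. Let $V_t$ be the true conditional covariance. With $\kappa=1/(36m^2K)$, define
$$
U_t(\vartheta,\vartheta')=\frac{\langle V_t^{\vartheta'}-V_t^\vartheta,\ x_tx_t^\top-(V_t^\vartheta+V_t^{\vartheta'})/2\rangle}{(H_t^\vartheta+H_t^{\vartheta'})^2},\qquad Z(\vartheta,\vartheta')=\sum_{t\in I_s}\phi(\kappa U_t).
$$
Let $\widehat\vartheta_s$ minimise $\max_{\vartheta'\in\mathcal N_s}Z(\vartheta,\vartheta')$. At date $\tau$, use $\widehat\vartheta_s(\tau)$ for the nearest $\tau_s$.

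*Step 2: a good candidate.* Let $\vartheta^0\in\mathcal N_s$ approximate $\theta$, and put $e_t=\max_i|h_{t,i}^{\vartheta^0}/h_{t,i}-1|$. By (A.1) and (A.3),
$$
e_s\le M,\qquad e_t\le(1+Mr_T)\lambda_te_{t-1}+Mr_T .
$$
Since $\lambda_t$ is independent of $e_{t-1}$, we have $\|e_t\|_2\le M$ for large $T$.

Iterate the recursion $\ell=\lceil\log^2T\rceil$ times. The remainder has $L^2$ norm at most $M\bar\lambda^\ell$. So with probability tending to one, for all $s$ and $s+n\le t\le s+2n$,
$$
e_t\le Mr_TG_t,\qquad G_t=\sum_{j=0}^\ell\prod_{0\le i<j}\lambda_{t-i}.
$$
The $G_t$ are $\ell$-dependent, lie in $[1,\ell+1]$ and satisfy $EG_t^2\le M$. Since $T\ell^5/n^2\to0$, Chebyshev's inequality and a union bound give, with probability tending to one and for all $s$,
$$
\max_te_t\le\tfrac12,\qquad\sum_t(e_t+r_T)^2\le M\log T, \tag{A.9}
$$
where $t$ ranges over $[s+n,s+2n]$.

*Step 3: fitted covariances.* Put $d_t(\vartheta)=|V_t^\vartheta-V_t^{\vartheta^0}|_F/(H_t^\vartheta+H_t^{\vartheta^0})$. On $\{e_t\le1/2\}$ we have $H_t\le2H_t^{\vartheta^0}$ and $|V_t-V_t^{\vartheta^0}|\lesssim(e_t+r_T)H_t$. Hence $U_t=U_t(\vartheta^0,\vartheta)$ satisfies
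$$
E[U_t|\mathcal F_{t-1}]\le-d_t^2/4+M(e_t+r_T)^2,\qquad E[U_t^2|\mathcal F_{t-1}]\le9m^2Kd_t^2 .
$$
It follows that
$$
E[e^{\phi(\kappa U_t)}|\mathcal F_{t-1}]\le\exp\{-\kappa d_t^2/8+M(e_t+r_T)^2\}.
$$
Stop the resulting supermartingale just before the first $t\in I_s$ with $e_t>1/2$. Markov's inequality, a union bound and (A.9) give, with probability tending to one,
$$
Z(\vartheta^0,\vartheta)\le-\frac\kappa8\sum_{I_s}d_t(\vartheta)^2+M\log T\qquad\text{for all }s\text{ and }\vartheta\in\mathcal N_s .
$$
By antisymmetry and the choice of $\widehat\vartheta_s$,
$$
-Z(\vartheta^0,\widehat\vartheta_s)=Z(\widehat\vartheta_s,\vartheta^0)\le\max_{\vartheta'}Z(\vartheta^0,\vartheta')\le M\log T.
$$
Thus $\sum_{I_s}d_t(\widehat\vartheta_s)^2\le M\log T$.

*Step 4: coefficients.* Fix $\vartheta\in\mathcal N_s$. Write $\Delta c,\Delta C,\Delta D,\Delta\Omega$ for the components of $(\vartheta-\theta)(\tau_t)$, and put $g_t=\min(1,|V_t^\vartheta-V_t|/H_t)$.

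If $H_t^\vartheta>3H_t^{\vartheta^0}$, then $d_t\gtrsim1$. Otherwise $|V_t^\vartheta-V_t^{\vartheta^0}|\le4d_tH_t^{\vartheta^0}$. So $g_t\lesssim d_t+e_t+r_T$ on the event (A.9). By (A.1), $|\Delta\Omega|\lesssim g_t$. Subtracting the two volatility recursions gives
$$
X_t:=\min\big(1,\ |\Delta c+\Delta C\,y_{t-1}+\Delta D\,h_{t-1}|/H_t\big)\lesssim g_t+g_{t-1}.
$$

Given $\mathcal F_{t-3}$, the vector $\Delta c+\Delta D\,h_{t-1}$ is affine in $\zeta_{t-2}$. Its linear part is $\Delta D\,C(\tau_{t-1})\operatorname{diag}(h_{t-2})$, which has norm $\gtrsim|\Delta D|H_{t-2}$. Apply (A.2) to this vector. Then apply (A.2) to $\zeta_{t-1}$, with $v=\Delta c+\Delta D\,h_{t-1}$ and $\Psi=\Delta C\operatorname{diag}(h_{t-1})$. Both events hold with conditional probability at least $1/4$, and on them $H_t\asymp H_{t-1}\asymp H_{t-2}$. Hence
$$
E[X_t^2|\mathcal F_{t-3}]\gtrsim|\Delta C|^2+|\Delta D|^2.
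$$

The variable $X_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable, and $E[e^{-X_t^2}|\mathcal F_{t-3}]\le\exp(-E[X_t^2|\mathcal F_{t-3}]/2)$. Treat even and odd $t$ separately and take a union bound. With probability tending to one, for all $s$ and $\vartheta$,
$$
\sum_{I_s}X_t^2\ge\tfrac12\sum_{I_s}E[X_t^2|\mathcal F_{t-3}]-M\log T.
$$
For $\vartheta=\widehat\vartheta_s$, Step 3 now yields
$$
n^{-1}\sum_{I_s}(|\Delta C|^2+|\Delta D|^2+|\Delta\Omega|^2)\lesssim r_T^2.
$$
On $\{|\tau-\tau_s|\le3n/T\}$, these differences are within $Mr_T$ of polynomials of degree at most $p-1$. Equivalence of norms on such polynomials completes the proof. ∎

**Proof of Theorem 2.1.**

(1). By (A.4), (A.5) and Doob's inequality, the first two sums in (A.6) are $O_P(\sqrt T)$ uniformly over intervals $J$. Also $\sum_{t\le T}w_t|y_{t-1}|=O_P(T)$. If $b(\tau)$ is the selected radius, then uniformly in $\tau$,
$$
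|\widehat c(\tau)-c(\tau)|\le Mb(\tau)+O_P(r_T\log T).
$$

Fix $\delta>0$. Cover $\mathcal S$ by finitely many intervals of radius $\delta$ centred in $\mathcal S$. Each has positive $dL$-measure. By Proposition 2.1, for some $\epsilon>0$, the sum of $H_t^{-1}$ over each interval exceeds $\epsilon T$ with probability tending to one. By Cauchy–Schwarz and (A.4), each interval then has weight $\gtrsim\epsilon^2T$. Hence $\sup_{\mathcal S}b(\tau)\le2\delta$ with probability tending to one.

(2). Since $\gamma(0)<0$, we have $0\in\mathcal S$ and so $\tau>0$. Choose $\delta<\tau/3$ such that $L$ is constant within distance $3\delta$ of $\tau$. Here and below, $\varphi$ is a smooth function supported in $(-1,1)$, with $0\le\varphi\le\varphi(0)=1$. Put
$$
c'=c+\epsilon\varphi((\cdot-\tau)/\delta)\mathbf 1,
$$
with $\epsilon$ so small that $\theta'\in\mathcal C$.

Let $n=\lfloor T\delta\rfloor$ and $s=\lfloor T(\tau-\delta)\rfloor-n$. For large $T$, the indices $u$ with $|\tau_u-\tau|<\delta$ lie in $(s+n,s+4n]$. For these $u$, we have $\Gamma(\tau_u)+L(\tau_s)=\Lambda(\tau_u)\ge0$. Therefore
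$$
\log H_u\ge S_u+R_s-M\ge(\bar S_u-\bar S_s)+\{\bar S_s+R_s-TL(\tau_s)\}-M .
$$
The term in braces is $\mathcal F_{s-1}$-measurable and $O_P(\sqrt T)$. By Lemma B.2, with probability bounded away from zero, $\log H_u\ge\sqrt T$ for all these $u$. Lemma B.1 with $N=Te^{-\sqrt T}$ gives $\limsup\mathrm{TV}<1$.

If $\Lambda(\tau)>0$, decrease $\delta$ so that $\Lambda>0$ within distance $3\delta$ of $\tau$. By Proposition 2.1(3), the same event then has probability tending to one, so $\mathrm{TV}\to0$. ∎

**Proof of Theorem 2.2.**

(1). *Step 1: the error for a given window.* The weighted mean of a scalar polynomial over $J^*_{i,b}$ equals its value at some point of the $i$th interval. These $p$ points are $b$-separated and within $2pb$ of $\tau$. By Lagrange interpolation, the means determine a polynomial of degree at most $p-1$, and its value at $\tau$ is at most $(2p)^p$ times the largest absolute mean. In particular, $\check c$ is well defined.

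Fix a small $b$, write $J=J_{i,b}$ and $J^*=J^*_{i,b}$, and put $\iota_t=1\{t\in J^*\}$. This sequence is nonincreasing on $J$, and $\iota_t$ is $\mathcal F_{t-3}$-measurable. By (A.4),
$$
\sum_{J^*}H_t^{-2}\lesssim W(J^*)\le b^{-2p}+1.
$$
Lemma B.3 gives
$$
E\sum_{J^*}H_t^{-1}\le Mb^{-2p}. \tag{A.10}
$$
Apart from the first ten indices of $J$, we have $\iota_t\le\iota_{t-10}$. Conditioning on $\mathcal F_{t-11}$ and using (A.4) and (A.10),
$$
E\sum_{J^*}(w_tH_{t-1}+w_t^2H_{t-1}^2)\le Mb^{-2p}.
$$
By (A.5), the two martingale sums in (A.6), taken over $J^*$, have $L^2$ norm at most $Mb^{-p}$. The last sum has mean at most $Mb^{-2p}$.

Compare the fitted polynomial with the Taylor polynomial of $c$ at $\tau$. When $b$ is admissible, the resulting error at $\tau$ is at most
$$
Y_b+Y_b'\sup|\widehat\Phi-\Phi|,
$$
for nonnegative variables with $EY_b\le Mb^p$ and $EY_b'\le M$. Since $w_t\le1$, only $O(\log T)$ dyadic values can be admissible. Summing over them, we obtain for fixed $z$
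$$
|\check c(\tau)-c(\tau)|\,1\{\text{some }b\le2zb_T\text{ is admissible}\}=O_P(b_T^p+r_T\log T)=O_P(b_T^p). \tag{A.11}
$$

*Step 2: an admissible window exists.* Fix $z\ge1$ and a dyadic $b\in[zb_T,2zb_T]$. Put $n=Tb$ and $N=Tb^{k+1}$. The definition of $b_T$ gives
$$
N\ge z\sqrt n,\qquad N\ge zb^{-2p}.
$$
The constants below do not depend on $z$. Write $J_{i,b}=(s,t]$. For some $\epsilon>0$ and all large $T$,
$$
\Gamma(\tau_s)-\Gamma(\tau_u)\le-\epsilon(\tau_s-\tau_u)^{k+1}\qquad(0\le u\le s).
$$
For $\tau_u$ in a fixed left neighbourhood of $\tau$, this follows by integrating $\gamma$, which is negative there. It extends to earlier $u$ because $\Lambda$ vanishes at the left end of that neighbourhood.

When $2^{j-1}n<s-u\le2^jn$ and $j\ge1$, the drift of $S_s-S_u$ is therefore at most $-\epsilon4^{j-1}\sqrt n$. By Proposition 2.1, the maximum of $|\bar S_s-\bar S_u|$ over this range has second moment at most $M2^jn$. Since $(x-a)_+\le x^2/a$ for $a>0$,
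$$
E\max_{0\le u\le s}(S_s-S_u)\le M\sqrt n+M\sum_{j\ge1}2^{-j}\sqrt n\le M\sqrt n .
$$
Using $R_t\ge-S_t$ and (A.8),
$$
R_t-R_s\ge(S_s-S_t)-\max_{u\le s}(S_s-S_u)-O_P(\log T).
$$
The drift of $S_s-S_t$ is $\gtrsim N$, and its fluctuation has $L^2$ norm $\lesssim\sqrt n$. By Proposition 2.1(2) and Markov's inequality, for some $\epsilon'>0$,
$$
P\Big(\sum_JH_u^{-1}<\epsilon'N\Big)\le M/z+o(1).
$$
On the other hand, (A.10) gives $P(\sum_{J^*}H_u^{-1}\ge\epsilon'N)\le M/z$. If $W(J)<b^{-2p}$, then $J^*=J$, so one of these two events occurs. Hence $b$ is admissible with probability at least $1-M/z-o(1)$. Together with (A.11), this proves (1).

(2). Put $b=b_T$ and
$$
c'=c+\epsilon b^p\varphi((\cdot-\tau)/b)\mathbf 1.
$$
For small $\epsilon$, we have $\theta'\in\mathcal C_\theta$ for all $T$. By the two-point testing bound, it suffices to show that $\limsup\mathrm{TV}(P_\theta,P_{\theta'})<1$. Let $(s',t]$ be the set of indices $u$ with $|\tau_u-\tau|<b$.

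Suppose $k\le2p$. Then $Tb^{k+1}=b^{-2p}\ge\sqrt{Tb}$. Since $R_{s'}\ge-S_{s'}$,
$$
E(R_t-R_{s'})\le E\max_{s'\le u\le t}(S_{s'}-S_u)+\log(T+1)\le Mb^{-2p}.
$$
Proposition 2.1(2) and Lemma B.1 with $N=zb^{-2p}$ give
$$
1-\mathrm{TV}\ge1-M/z-M\epsilon\sqrt z.
$$
Choose $z$ large and then $\epsilon$ small.

Suppose $k>2p$. Then $Tb^{k+1}=\sqrt{Tb}$. Put $n=\lfloor Tb\rfloor$ and $s=s'-n$. For $s'<u\le t$,
$$
\log H_u\ge S_u-S_s-M\ge\bar S_u-\bar S_s-M\sqrt n .
$$
By Lemma B.2, the right side exceeds $\sqrt n$ for all these $u$, with probability bounded away from zero. Apply Lemma B.1 with $N=Te^{-\sqrt n}$. ∎

**Proof of Theorem 2.3.**

(1). Let $3\beta=\min_U\Lambda$, and take $\delta_1$ from Lemma B.4. Let $G_{j,t}$ be independent matrices with i.i.d. standard normal entries, independent of the innovations. Define the random curve
$$
B^*(\tau)=B(\tau)+\sum_{j\ge j_0}e^{-j^2}\sum_{t=1}^{2^j}G_{j,t}\,\varphi(2^j\tau-t).
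$$
It satisfies $B^*(0)=B(0)$. Let $\mathcal E_j=\{\max_t|G_{j,t}|\le j\}$ and $\mathcal E=\bigcap_{j\ge j_0}\mathcal E_j$. The probabilities $P(\mathcal E_j^c)$ are summable. For large $j_0$, we thus have $P(\mathcal E)>0$, and on $\mathcal E$ the $C^p$ norm of $B^*-B$ is below $\min(\delta,\delta_1)$.

Take $T=2^j$ and $\epsilon=e^{-j^2}$, so that $\log(1/\epsilon)=o(T)$. Condition on the matrices at all levels $i\ne j$, with values in the events $\mathcal E_i$. All bounds below are uniform in these values.

Now $B^*(\tau_t)=B_t+\epsilon G_{j,t}$ with $B_t$ fixed. After level $j$ is integrated out, $x_t$ is a Markov chain with transition law
$$
N\big(a(\tau_t)+B_tx,\ \Sigma(\tau_t)+\epsilon^2|x|^2I\big). \tag{A.12}
$$

For $1\le u\le t\le T$, write $x_t=\Pi x_u+Y$, where $\Pi=B^*(\tau_t)\cdots B^*(\tau_{u+1})$. The pair $(\Pi,Y)$ depends only on variables with time index greater than $u$. Given this pair and $x_{u-1}$, the vector $x_u$ is Gaussian, with variance $\gtrsim\epsilon^2(1+|x_{u-1}|)^2$ in every direction. Projecting $x_t$ on a leading left singular vector of $\Pi$ gives
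$$
P\big(|x_t|<T^{-3}\epsilon|\Pi|(1+|x_{u-1}|)\big)\le MT^{-3}.
$$
With probability tending to one, none of these events occurs and $\mathcal E_j$ holds.

Let $\sigma>0$ be the last zero of $\Lambda$ before $U$, so that $\Lambda(\tau)=\int_\sigma^\tau\gamma$ on $U$. Suppose $\tau_{t+1}\in U$. Cut the indices from $\lceil T\sigma\rceil$ to $t$ into a bounded number of runs, each of length at most $\delta_1T$. Applying the last bound and Lemma B.4 to each run yields
$$
\log(1+|x_t|)\ge T\int_\sigma^{\tau_t}\gamma-\beta T-o(T)\ge2\beta T-o(T).
$$

If $\tau_t\notin U$, the transition laws (A.12) under the two hypotheses coincide. If $\tau_t\in U$ and $|x|\ge e^{\beta T}$, they differ by at most $M\epsilon^{-1}e^{-\beta T}$ in total variation. The initial laws also coincide. Coupling the chains one step at a time shows that the total variation distance between their laws tends to zero.

Let $\mathrm{err}_j(B^*)\in[0,2]$ be the sum of the two error probabilities at $T=2^j$. Since $P(\mathcal E_j)\to1$, we have shown that $E[\mathrm{err}_j(B^*)\mid\mathcal E]\ge1-o(1)$. The reverse Fatou lemma gives
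$$
E\big[\limsup_j\mathrm{err}_j(B^*)\mid\mathcal E\big]\ge1.
$$
Some realisation of $B^*$ in $\mathcal E$ therefore has the required property.

(2). Choose $\sigma<\tau<\sigma'$ with $\Lambda=0$ and $\gamma<0$ on a neighbourhood of $[\sigma,\sigma']$. Let $\chi$ be a smooth map of $[0,1]$ into that neighbourhood, equal to the identity on $[\sigma,\sigma']$. Define $x_t^\circ$ using $B\circ\chi$ and the same innovations.

By submultiplicativity, the upper bound of Lemma B.4 extends to products of any length, with a larger $M$. Since $\Lambda(\sigma)=0$, we have $\int_{\sigma''}^\sigma\gamma\le0$ for all $\sigma''\le\sigma$. At $s=\lceil T\sigma\rceil$, this gives $|x_s|+|x_s^\circ|=O_P(Te^{\beta T})$ for every $\beta>0$.

For $\tau_t$ near $\tau$,
$$
x_t-x_t^\circ=B(\tau_t)\cdots B(\tau_{s+1})(x_s-x_s^\circ).
$$
The product has norm at most $M\exp(T\int_\sigma^{\tau_t}\gamma+\beta T)$. The integral is negative and bounded away from zero, so the claim follows by taking $\beta$ small. ∎

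# Appendix B

## B.1 Preliminary Lemmas

Assumptions 1–2 are in force in Lemmas B.1–B.3.

**Lemma B.1.** *Let $\varepsilon_t$ be Gaussian and $0\le s<t\le T$. Let $\theta'\in\mathcal C_\theta$ satisfy $c\le c'\le c+\Delta\mathbf 1$, with $c'(\tau_u)=c(\tau_u)$ for $u\notin(s,t]$. For every $N>0$,*
$$
1-\mathrm{TV}(P_\theta,P_{\theta'})\ge P_\theta\Big(\sum_{s<u\le t}H_u^{-1}\le N\Big)-M\Delta\sqrt N .
$$

**Lemma B.2.** *Let $\varepsilon_t$ be Gaussian. For every $z>0$ there is $\pi_z>0$ such that, for all large $n$ and $0\le s\le T-n$,*
$$
P\Big(\min_{s+n\le u\le\min(s+4n,T)}(\bar S_u-\bar S_s)\ge z\sqrt n\ \Big|\ \mathcal F_{s-1}\Big)\ge\pi_z .
$$

**Lemma B.3.** *Let $\tau\in(0,1)$ and $\gamma(\tau)\le0$. There is $\delta>0$ such that the following holds for large $T$. Let $J$ be an interval of indices with $|\tau_t-\tau|\le\delta$. Let $\iota_t\in\{0,1\}$ be nonincreasing on $J$ and $\mathcal F_{t-1}$-measurable. Then*
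$$
E\sum_J\iota_tH_t^{-1}\le M\Big(1+E\sum_J\iota_tH_t^{-2}\Big).
$$

**Lemma B.4.** *Let $B$ be a continuous matrix curve with $\rho(B)>0$, and put $\gamma=\log\rho(B)$. For every $\beta>0$ there are $\delta_1>0$ and $M$ such that*
$$
\Big|\log|B_t\cdots B_{u+1}|-T\int_{\tau_u}^{\tau_t}\gamma\Big|\le\beta(t-u)+M
$$
*whenever $0\le u\le t\le T$, $t-u\le\delta_1T$ and $|B_v-B(\tau_v)|\le\delta_1$ for $u<v\le t$.*

## B.2 Proofs of Preliminary Lemmas

**Proof of Lemma B.1.** Add $(h_0,x_0)$ to the data. This can only increase total variation, and the pair has the same law under both parameters. The vector $h_u$, computed with $\theta$, is now a function of the data up to time $u-1$. So is
$$
\iota_u=1\Big\{s<u\le t,\ \sum_{s<v\le u}H_v^{-1}\le N\Big\}.
$$
Let $Q$ be the conditionally Gaussian law with the same start, correlations $\Omega(\tau_u)$ and variances $h_u+\delta_u$, where
$$
\delta_0=0,\qquad\delta_u=D(\tau_u)\delta_{u-1}+\iota_u(c'-c)(\tau_u).
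$$
On the event $\mathcal E$ in the statement, the densities of $Q$ and $P_{\theta'}$ agree. Hence
$$
1-\mathrm{TV}(P_\theta,P_{\theta'})\ge P_\theta(\mathcal E)-\mathrm{TV}(P_\theta,Q).
$$

Put $e_u=\max_i\delta_{u,i}/h_{u,i}$. Since $c'-c\le K^2c$, we have $0\le e_u\le K^2$. Under $P_\theta$, (A.3) gives
$$
e_u\le\lambda_ue_{u-1}+M\Delta\iota_u/H_u,
$$
with $\lambda_u$ independent of $e_{u-1}$. Take $L^2$ norms and apply Young's convolution inequality:
$$
\sum_uEe_u^2\lesssim\Delta^2E\sum_u\iota_uH_u^{-2}\lesssim\Delta^2N .
$$
The conditional Kullback–Leibler divergence at time $u$ is at most $Me_u^2$. The chain rule and Pinsker's inequality finish the proof. ∎

**Proof of Lemma B.2.** Since $v_s\asymp\mathbf 1$, the difference $S_u-S_s$ is within $M$ of $\log\mathbf 1^\top A_u\cdots A_{s+1}\mathbf 1$. The latter is independent of $\mathcal F_{s-1}$. It therefore suffices to prove the unconditional bound for every $z$.

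Multiply $\varepsilon_s,\dots,\varepsilon_{s+n-1}$ by $\sqrt{1+\kappa}$, where $\kappa=z'/\sqrt n$. For $s<v\le s+n$, the matrix $A_v$ becomes
$$
A_v+\kappa(A_v-D(\tau_v))\ge\{1+\kappa(1-\lambda_v)\}A_v .
$$
Thus $S_u-S_s$ increases by at least $(\kappa/2)\sum_v(1-\lambda_v)$, simultaneously for all $u\ge s+n$. With probability tending to one, this exceeds $z'(1-\bar\lambda)\sqrt n/4$. By Proposition 2.1(1), if $z'$ is large, the event in the lemma has probability at least $1/2$ under the inflated innovations.

The likelihood ratio of the inflated to the original innovations has second moment $(1-\kappa^2)^{-mn/2}\le e^{mz'^2}$ for large $n$. By Cauchy–Schwarz, the original probability is at least $e^{-mz'^2}/4$. ∎

**Proof of Lemma B.3.** Put $\Xi_\ell=\log\mathbf 1^\top\widetilde A_\ell(\tau)\cdots\widetilde A_1(\tau)\mathbf 1$. We first show that $Ee^{-\Xi_\ell}\to\infty$.

Let $F$ be the law of $\varepsilon_t$. Its support has positive Lebesgue measure. So some ray from the origin contains two distinct support points at which every coordinate of $\Omega^{1/2}(\tau)\varepsilon$ is nonzero. Take small neighbourhoods $U^-$ and $U^+$ of the nearer and the farther point. For some $\epsilon>0$, each frozen matrix generated by a point of $U^-$ is at most $e^{-\epsilon}$ times each one generated by a point of $U^+$.

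For small $\kappa>0$, put
$$
F'=F+\kappa\{F(\cdot|U^-)-F(\cdot|U^+)\}.
$$
The Kullback–Leibler divergence of $F'$ from $F$ is at most the $\chi^2$ divergence, and hence at most $M\kappa^2$. Couple the two laws so that each innovation moves from $U^+$ to $U^-$ with probability $\kappa$ and is otherwise unchanged. Then $E_{F'}\Xi_\ell\le E_F\Xi_\ell-\epsilon\kappa\ell$. A change of measure and Jensen's inequality give
$$
\log E_Fe^{-\Xi_\ell}\ge-E_{F'}\Xi_\ell-M\kappa^2\ell\ge\ell\{-\gamma(\tau)+\epsilon\kappa-M\kappa^2-o(1)\}.
$$
For small $\kappa$, this tends to infinity. Fix $\ell$ with $Ee^{-\Xi_\ell}>2$.

Next,
$$
H_{t+\ell}\le H_t\,\mathbf 1^\top A_{t+\ell}\cdots A_{t+1}\mathbf 1+M^\ell\prod_{u=t}^{t+\ell-1}(1+|\varepsilon_u|^2).
$$
The matrix product and the last term are independent of $\mathcal F_{t-1}$. By continuity and bounded convergence, there are $z$ and $\delta$ such that, for large $T$ and $|\tau_t-\tau|\le\delta$,
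$$
E[H_{t+\ell}^{-1}\mid\mathcal F_{t-1}]\ge2H_t^{-1}1\{H_t\ge z\}\ge2H_t^{-1}-2zH_t^{-2}.
$$
Multiply by $\iota_t$, sum over $J$ and take expectations. As $\iota_t$ indicates an initial segment of $J$,
$$
\sum_J\iota_tH_{t+\ell}^{-1}\le\sum_J\iota_tH_t^{-1}+M\ell.
$$
Rearranging proves the lemma. ∎

**Proof of Lemma B.4.** Fix a date, and let $B_0$ be the value of $B$ there, with spectral radius $\rho$. Split $\mathbb R^m=V\oplus V'$ into the invariant subspaces belonging to eigenvalues of modulus $\rho$ and of smaller modulus. For small $\epsilon$, choose norms such that
$$
(\rho-\epsilon)|v|\le|B_0v|\le(\rho+\epsilon)|v|\ \text{ on }V,\qquad|B_0v'|\le(\rho-3\epsilon)|v'|\ \text{ on }V'.
$$
Give $\mathbb R^m$ the maximum of the two norms.

Any matrix within $\epsilon$ of $B_0$ in the induced norm has norm at most $\rho+2\epsilon$. It also preserves the cone $\{|v'|\le|v|\}$, and multiplies norms in this cone by at least $\rho-2\epsilon$. A product of $\ell$ such matrices therefore has spectral norm between $M^{-1}(\rho-2\epsilon)^\ell$ and $M(\rho+2\epsilon)^\ell$.

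Since $\gamma$ is continuous, a small $\epsilon$ gives the claim in a neighbourhood of the chosen date. A finite cover of $[0,1]$ and its Lebesgue number give uniform $\delta_1$ and $M$. ∎
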